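# A Coupling Proof of the Factored-Diameter Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regret minimization in average-reward factored Markov decision processes with known structure. Talebi, Jonsson and Maillard proved that the regret of their algorithm DBN-UCRL is governed by the supports of the transition factors and by a local travel time, the factored diameter. We give a short proof of this theorem, with explicit constants. We couple the true and the optimistic next state coordinate by coordinate. A disagreement inside the true support costs a local travel time, and the global diameter is paid only when the optimistic state leaves that support. This yields one inequality per time step, whose sum is the regret bound. The proof needs no induction over factors, no comparison of empirical and optimistic transition variances, and no extended MDP.

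## 1 INTRODUCTION

In a factored Markov decision process (FMDP), the state has several coordinates, each of which reacts to a small part of the current state and action. A learner who knows these dependencies has only a few small tables to estimate, even when the state space is very large. The diameter $D$, which usually multiplies the estimation error in a regret bound, remains a global quantity. Talebi et al. (2021, Theorem 1) showed that for DBN-UCRL, the leading estimation error is multiplied only by travel times between possible successors of a single state. This paper gives a simpler proof of that result.

**Related Work.** Optimistic planning, doubling episodes and the telescoping of value functions come from the analysis of UCRL2 (Jaksch et al., 2010), and we keep all three. Osband and Van Roy (2014) treated FMDPs using the subadditivity of the $L_1$ distance over products; see also Xu and Tewari (2020) and Rosenberg and Mansour (2021). Bourel et al. (2020) introduced local diameters for tabular MDPs. The closest work is Talebi et al. (2021), which contains the only proof of the theorem that we know. Separating the errors inside and outside the true support is an idea we take from these last two papers. More recent tabular bounds (Boone and Zhang, 2024; Zamir et al., 2026) concern other algorithms.

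Our tools are classical. Maximal coupling is a textbook device (Levin and Peres, 2017). Reading Bernstein intervals on the square-root scale is folklore; compare the Hellinger confidence sets of Neu and Pike-Burke (2020). Bartlett and Tewari (2009, Theorem 4) bound bias differences by travel times, and Boone and Gaujal (2025) use optional stopping for this purpose. We apply that argument to an approximate solution of the Bellman equation, together with the usual bound of the gain by a Bellman residual (Puterman, 1994).

**Outline and Contributions.** Sections 2 and 3 recall the model and the algorithm. Section 4 states the coupling lemma and the regret bound, and compares the two proofs. The contribution is the argument in Appendices A and C. Appendix B derives the time-uniform concentration bounds, which the original proof quotes, so that no lemma of Talebi et al. is assumed. Appendix D treats a relaxed planner and is not needed for the theorem. We do not revisit their separate result on Cartesian products.

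**Notations.** For a distribution $q$ and a function $u$ on $\mathcal S$, let $qu=\sum_y q(y)u(y)$. Let $\mathrm{sp}_{\mathcal K}(u)=\max_{\mathcal K}u-\min_{\mathcal K}u$ and $\mathrm{sp}=\mathrm{sp}_{\mathcal S}$. Indicators are written $\mathbb I\{\cdot\}$, and logarithms are natural.

## 2 PROBLEM FORMULATION

**Factored Representations.** The state space $\mathcal S=\prod_{i=1}^m\mathcal S_i$ is finite, with $S_i=|\mathcal S_i|$ and $|\mathcal S|\ge2$. The state-action space $\mathcal X=\mathcal S\times\mathcal A$ is also a finite product. For a set $Z$ of coordinates, $x[Z]$ and $\mathcal X[Z]$ denote projections. Given scopes $Z^p_1,\dots,Z^p_m$ and $Z^r_1,\dots,Z^r_\ell$, the next-state law and the mean reward at $x$ are
$$
P_x(y)=\prod_{i=1}^m P_i\big(y_i\mid x[Z_i^p]\big),\qquad \mu(x)=\frac1\ell\sum_{i=1}^\ell\mu_i\big(x[Z_i^r]\big).
$$
We call the $m+\ell$ sets $\mathcal X[Z_i^p]$ and $\mathcal X[Z_i^r]$ *tables*, and their elements *rows*. Each time step visits one row of every table.

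**Regret Minimization in FMDPs.** The learner knows the scopes, but neither $P_i$ nor $\mu_i$. After playing $x_t=(s_t,a_t)$, it sees $s_{t+1}\sim P_{x_t}$ and $\ell$ rewards in $[0,1]$. The law of the $i$-th reward depends only on the row $x_t[Z_i^r]$ and has mean $\mu_i(x_t[Z_i^r])$. The learner collects their average $r_t$.

Let $d(s,s')$ be the least expected time, over policies, needed to reach $s'$ from $s$, with $d(s,s)=0$. The MDP is communicating, so $D=\max d$ satisfies $1\le D<\infty$ and the optimal gain $g^\star$ is a constant. The regret is $\mathfrak R(T)=\sum_{t\le T}(g^\star-r_t)$.

## 3 THE DBN-UCRL ALGORITHM

### 3.1 Confidence Sets for Factored MDPs

The algorithm works in episodes and freezes its statistics during each one. The *count* $N$ of a row is its number of visits before the current episode, or $1$ if there were none. For $\delta\in(0,1)$, $\eta=1.12$ and $n\ge2$, put
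$$
\beta_n(\gamma)=\eta\log\frac{\log(n)\log(\eta n)}{\gamma\log^2\eta},\qquad
\delta_i^r=\frac{\delta}{\ell|\mathcal X[Z_i^r]|},\qquad
\delta_i^p=\frac{\delta}{2mS_i|\mathcal X[Z_i^p]|}.
$$
For a reward row with empirical mean $\hat\mu$ and empirical variance $\hat\sigma^2$ (normalized by $N$ or $N-1$), the confidence set consists of the $q\in[0,1]$ with
$$
|\hat\mu-q|\le\sqrt{2\hat\sigma^2b}+7b/3,\qquad b=\beta_N(\delta_i^r)/N.\tag{1}
$$
For a probability $P_i(y\mid z)$ with empirical frequency $\hat p$, it consists of the $q\in[0,1]$ with
$$
|\hat p-q|\le\sqrt{2q(1-q)b}+b/3,\qquad b=\beta_N(\delta_i^p)/N.\tag{2}
$$
When $N=1$, where $\beta_N$ is undefined, the sets are $[0,1]$. An episode is *good* if every true parameter lies in its set.

### 3.2 DBN-UCRL: Pseudo-code

In episode $k$, let $\tilde\mu_k(x)$ be the average of the upper endpoints of the $\ell$ reward sets at $x$. Let $\mathcal Q_k(x)$ be the set of product distributions $\bigotimes_iQ_i$ such that each $Q_i(y)$ lies in the confidence set of $P_i(y\mid x[Z_i^p])$. Define
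$$
(\mathcal B_ku)(s)=\max_a\Big\{\tilde\mu_k(s,a)+\max_{Q\in\mathcal Q_k(s,a)}Qu\Big\}.\tag{3}
$$
Episode $k$, which begins at time $t_k$, runs as follows.

1. Iterate $\mathcal B_k$ from $0$ (extended value iteration, EVI) until the iterate $u_k$ satisfies
$$\mathrm{sp}(\mathcal B_ku_k-u_k)\le t_k^{-1/2}.\tag{4}$$
2. Play actions attaining the maximum in $\mathcal B_ku_k$.
3. End the episode once the number of visits to some row during the episode equals its count.

As in the original analysis, we take it that each call to EVI returns. We use nothing about $u_k$ except (4).

**Remark 1.** Talebi et al. define and analyze optimism over product distributions, as in (3); see their Appendix C.1 and the footnote in their Appendix D.2. Their displayed subroutine `InnerMax` instead distributes mass between two product envelopes, so its output need not be a product. Appendix D below covers this relaxation, at the cost of a factor $9m$ in the lower-order term.

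## 4 DBN-UCRL: REGRET ANALYSIS

**Factored Diameter.** For a row $z\in\mathcal X[Z_i^p]$, let $\mathcal K_{i,z}$ be the support of $P_i(\cdot\mid z)$ and let $K_{i,z}=|\mathcal K_{i,z}|$.

**Definition 1** (Talebi et al., 2021). Let $\mathcal L_s=\prod_{j=1}^m\bigcup_a\mathcal K_{j,(s,a)[Z_j^p]}$. The *factored diameter* $D_{i,z}$ is the maximum of $d(y,y')$ over $y,y'\in\mathcal L_s$ and over all $s$ that agree with the state coordinates of $z$.

Since $\operatorname{supp}P_{(s,a)}\subseteq\mathcal L_s$, for every $x$ and $i$ we have
$$
d(y,y')\le D_{i,x[Z_i^p]}\qquad\text{for all }y,y'\in\operatorname{supp}P_x.\tag{5}
$$
The following lemma, proved in Appendix A, brings this local quantity into the regret.

**Lemma 1 (Coupling).** *Let $P=\bigotimes_iP_i$ and $Q=\bigotimes_iQ_i$ be distributions on $\mathcal S$ with $|\sqrt{P_i(y)}-\sqrt{Q_i(y)}|\le\rho_i$ for all $i$ and $y\in\mathcal S_i$. Let $\mathcal K_i=\operatorname{supp}P_i$, $K_i=|\mathcal K_i|$ and $\mathcal K=\prod_i\mathcal K_i$. Then, for every $u:\mathcal S\to\mathbb R$,*
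$$
Qu-Pu\le3\,\mathrm{sp}_{\mathcal K}(u)\sum_i\rho_i\sqrt{K_i-1}+\mathrm{sp}(u)\sum_iS_i\rho_i^2.
$$

**Regret Bound for Generic Structure.** Let $\delta_0$ be the smallest of the levels $\delta_i^p,\delta_i^r$, and let $L=\beta_T(\delta_0)=O(\log(\log(T)/\delta_0))$.

**Theorem 1 (Regret of DBN-UCRL).** *With probability greater than $1-\delta$, simultaneously for all $T\ge3$,*
$$
\mathfrak R(T)\le36\,c\sqrt{TL}+36\,D\,\Gamma L\log T,
$$
*where*
$$
c=\sum_{i=1}^m\sqrt{\sum_{z\in\mathcal X[Z_i^p]}D_{i,z}^2(K_{i,z}-1)}+\frac1\ell\sum_{i=1}^\ell\sqrt{|\mathcal X[Z_i^r]|}+D,
$$
$$
\Gamma=\sum_{i=1}^mS_i|\mathcal X[Z_i^p]|+\sum_{i=1}^\ell|\mathcal X[Z_i^r]|.
$$

This gives Theorem 1 of Talebi et al., since $c$ is at most their $c(M)$. Their statement writes $L$ as $O(\log(\log(T)/\delta))$, the logarithms of the table sizes being absorbed in the last line of their proof. We place $S_i$ inside the sum over $i$, as their proof does.

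The proof is in Appendix C. The table shows what it removes from the original argument.

| Task | Talebi et al. (2021) | This paper |
|---|---|---|
| From factors to the product | Induction on $m$ (their Lemma 1), used twice through the empirical kernel | One pointwise inequality, used once |
| Transition confidence sets | A variance comparison (their Lemma 9), used twice | A triangle inequality in which $\hat p$ cancels |
| Optimism and spans | The gain guarantee of EVI, an extended MDP and non-stationary policies | One Bellman inequality in the true MDP |
| Noise along the trajectory | Two martingales | One martingale |
| Summation | Their Lemmas 8 and 10, and a separate bound on the number of episodes | The $j$-th visit to a row has count at least $j/2$ |

Working with spans also avoids a gap. The proof of their Lemma 6 bounds the absolute value of a globally centered function by a local travel time, whereas travel times control only differences. That step needs a state-dependent centering, like the one in Fruit et al. (2020). Lemma 1 needs no centering.

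## 5 CONCLUSIONS

Under a coordinatewise coupling, a factor observed $N$ times produces a disagreement with probability of order $N^{-1/2}$, but leaves its true support with probability of order only $N^{-1}$. This difference explains the factored-diameter bound. The proof uses the planner only through its stopping test, so it also applies to any other method of solving (4).

## A PROOF OF THE COUPLING LEMMA (LEMMA 1)

Independently for each $i$, draw $(Y_i,Y_i')$ from a maximal coupling of $P_i$ and $Q_i$, that is, one with $\mathbb P(Y_i\ne Y_i')=\sum_y(P_i(y)-Q_i(y))_+$. Then $Y\sim P$, $Y'\sim Q$, and almost surely
$$
u(Y')-u(Y)\le\mathrm{sp}_{\mathcal K}(u)\sum_{i:K_i\ge2}\mathbb I\{Y_i\ne Y_i'\}+\mathrm{sp}(u)\sum_i\mathbb I\{Y_i'\notin\mathcal K_i\}.
$$
Indeed, if $Y'\notin\mathcal K$, the last sum is at least $1$. Otherwise both points lie in $\mathcal K$, and they can differ only in coordinates with $K_i\ge2$.

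Off $\mathcal K_i$ we have $Q_i(y)\le\rho_i^2$, so $\mathbb P(Y_i'\notin\mathcal K_i)\le S_i\rho_i^2$. For $K_i\ge2$, the bound $(p-q)_+\le2\sqrt p\,|\sqrt p-\sqrt q|$ and Cauchy–Schwarz give
$$
\mathbb P(Y_i\ne Y_i')\le2\rho_i\sum_y\sqrt{P_i(y)}\le2\rho_i\sqrt{K_i}\le3\rho_i\sqrt{K_i-1}.
$$
Taking expectations proves the lemma. ∎

## B CONCENTRATION INEQUALITIES

This appendix checks that the constants in (1) and (2) give valid confidence sets. We use two classical facts.

- *Ville's inequality.* A nonnegative supermartingale started at $1$ ever exceeds $e^\lambda$ with probability at most $e^{-\lambda}$.
- *Bernstein's maximal inequality* (Freedman, 1975, Theorem 1.6, inverted as in Boucheron et al., 2013, Chapter 2). For martingale differences with $|X_j|\le1$ and conditional variances at most $v$, and for $\bar n,\lambda>0$,
$$
\mathbb P\Big(\exists n\le\bar n:\ \sum_{j\le n}X_j>\sqrt{2v\bar n\lambda}+\lambda/3\Big)\le e^{-\lambda}.\tag{6}
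$$

Part (a) below is standard peeling (Maillard, 2019). Part (b) is a time-uniform analogue of Maurer and Pontil (2009, Theorem 10); see Martinez-Taboada and Ramdas (2025) for related supermartingales.

**Lemma 2.** *Let $\gamma\in(0,1)$ and $\beta_n=\beta_n(\gamma)$. Each of the following holds for all $n\ge2$ simultaneously, with probability at least $1-\gamma/6$.*

*(a) For $X_j$ as in (6), $\sum_{j\le n}X_j\le\sqrt{2vn\beta_n}+\beta_n/3$.*

*(b) For i.i.d. $X_j\in[0,1]$ with variance $\sigma^2$, $\ \sigma\le\hat\sigma_n+\sqrt{2\beta_n/n}$. Here $\hat\sigma_n^2=\frac1n\sum_{j\le n}(X_j-\bar X_n)^2$ and $\bar X_n$ is the sample mean.*

*Proof.* Group the integers $n\ge2$ into blocks $\eta^h\le n<\eta^{h+1}$. Only $h\ge6$ occurs, because $\eta^6<2$. Let $\lambda_h=\log(h(h+1)/\gamma)$. On block $h$ we have $\beta_n\ge\eta\lambda_h\ge4$. Since $\sum_{h\ge6}e^{-\lambda_h}=\gamma/6$, it suffices to prove each claim on block $h$ with failure probability $e^{-\lambda_h}$. For (a), apply (6) with $\bar n=\eta^{h+1}$, noting that $\bar n\lambda_h\le n\beta_n$.

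For (b), let $r^2=\lambda_h/\eta^h$, so that $\lambda_h/n\le r^2\le\beta_n/n$ on the block. We may assume $\sigma>r$, and we set $\theta=r/\sigma$. Welford's (1962) identity reads $n\hat\sigma_n^2=\sum_{j=2}^nW_j$, where $W_j=(1-1/j)(X_j-\bar X_{j-1})^2$. Each $W_j$ lies in $[0,1]$ and has conditional mean at least $(1-1/j)\sigma^2$. For $w\in[0,1]$ we have $e^{-\theta w/(1-\theta)}\le(1-\theta)^w\le1-\theta w$. Hence, with $H_n=\sum_{j\le n}1/j$,
$$
\exp\Big(\theta\sigma^2(n-H_n)-\frac{\theta}{1-\theta}\,n\hat\sigma_n^2\Big)
$$
is a supermartingale started at $1$. Except with probability $e^{-\lambda_h}$, its exponent never exceeds $\lambda_h$. On the block, this gives
$$
\hat\sigma_n^2\ge(\sigma-r)(\sigma-r-\sigma H_n/n),\qquad\text{so}\qquad\sigma\le\hat\sigma_n+r+\sigma H_n/n.
$$
Now $\sigma\le1/2$, $\beta_n\ge4$, and $H_n\le1.3\sqrt n$ by Cauchy–Schwarz. Therefore $r+\sigma H_n/n\le\frac43\sqrt{\beta_n/n}\le\sqrt{2\beta_n/n}$. ∎

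The observations at a given row can be realized as the successive terms of an i.i.d. sequence. Part (a), used with both signs, shows that a true transition probability always satisfies (2), except with probability $2\delta_i^p/6$. For a reward row, it gives $|\hat\mu-\mu_i|\le\sigma\sqrt{2b}+b/3$. Substituting (b) yields (1), with total failure probability at most $3\delta_i^r/6$. Summing over all parameters,
$$
\mathbb P(\text{some episode is not good})\le\delta/6+\delta/2.\tag{7}
$$

## C REGRET ANALYSIS: GENERIC STRUCTURES (THEOREM 1)

We use two deterministic facts, proved in Sections C.1 and C.2.

**Lemma 3.** *In a good episode $k$, for all states $s,s'$,*
$$
g^\star\le(\mathcal B_ku_k-u_k)(s)+t_k^{-1/2}\qquad\text{and}\qquad u_k(s')-u_k(s)\le2d(s,s').
$$

**Lemma 4.** *Up to time $T$, any two members $p,q$ of a confidence set with count $N$ satisfy $|p-q|\le4\sqrt{L/N}$ for a reward set, and $|\sqrt p-\sqrt q|\le2\sqrt{L/N}$ for a transition set.*

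**The event.** For $t$ in a good episode $k$, let
$$
\xi_t=\mu(x_t)-r_t+P_{x_t}u_k-u_k(s_{t+1}),
$$
and let $\xi_t=0$ in other episodes. Whether an episode is good is determined at its start, so the $\xi_t$ are martingale differences. Lemma 3 gives $|\xi_t|\le1+2D\le3D$. Apply Lemma 2(a) to $\xi_t/(3D)$ with $v=1$ and $\gamma=\delta$, and combine with (7). With probability at least $1-5\delta/6$, all episodes are good and, for all $T\ge3$,
$$
\sum_{t\le T}\xi_t\le5D\sqrt{TL}+DL.\tag{8}
$$
We work on this event and fix $T\ge3$. Recall that $L\ge4$.

**One step.** Let $t\le T$ belong to episode $k$, and let $Q$ attain the inner maximum in (3) for $u_k$ at $x_t$. The action $a_t$ is greedy, so Lemma 3 gives
$$
g^\star-r_t\le\big[\tilde\mu_k(x_t)-\mu(x_t)+t_k^{-1/2}\big]+\big[Qu_k-P_{x_t}u_k\big]+\big[u_k(s_{t+1})-u_k(s_t)\big]+\xi_t.\tag{9}
$$
Write $N_i^r(t)$ and $N_i^p(t)$ for the counts of the rows visited at time $t$. By Lemma 4 and $N_i^r(t)\le t_k$, the first bracket is at most
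$$
\frac5\ell\sum_{i=1}^\ell\sqrt{\frac{L}{N_i^r(t)}}.\tag{10}
$$
For the second bracket, Lemma 4 lets us apply Lemma 1 with $\rho_i=2\sqrt{L/N_i^p(t)}$. By Lemma 3 and (5), $\mathrm{sp}(u_k)\le2D$, and the span of $u_k$ on $\operatorname{supp}P_{x_t}$ is at most $2D_{i,x_t[Z_i^p]}$ for every $i$. With $w_i(z)=D_{i,z}\sqrt{K_{i,z}-1}$, this bracket is therefore at most
$$
12\sum_{i=1}^mw_i(x_t[Z_i^p])\sqrt{\frac{L}{N_i^p(t)}}+8DL\sum_{i=1}^m\frac{S_i}{N_i^p(t)}.\tag{11}
$$

**Summation.** Fix a table $\mathcal X[Z]$, and let $N(t)$ be the count of its row visited at time $t$. A row with count $N$ has at most $N$ visits before the episode and at most $N$ during it. Thus its $j$-th visit overall has count at least $j/2$. If row $z$ is visited $n_z$ times up to $T$, then for any $w\ge0$,
$$
\sum_{t\le T}\frac{w(x_t[Z])}{\sqrt{N(t)}}\le\sum_zw(z)\sqrt{8n_z}\le3\|w\|_2\sqrt T,
\qquad
\sum_{t\le T}\frac1{N(t)}\le\sum_z\sum_{j\le n_z}\frac2j\le4|\mathcal X[Z]|\log T.\tag{12}
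$$

The second estimate also counts the episodes. A completed episode contains $N$ visits to some row with count $N$, so it contributes at least $1$ to $\sum_t1/N(t)$ for some table. Hence at most $1+4\Gamma\log T$ episodes start by time $T$. The third bracket of (9) telescopes to at most $2D$ in each of them, for a total of at most $10D\Gamma\log T\le3D\Gamma L\log T$.

Now sum (9) over $t\le T$, applying (12) to (10) and (11) and using (8):
$$
\mathfrak R(T)\le\Big(\frac{15}\ell\sum_{i=1}^\ell\sqrt{|\mathcal X[Z_i^r]|}+36\sum_{i=1}^m\|w_i\|_2+5D\Big)\sqrt{TL}+(32+3+1)\,D\Gamma L\log T.
$$
This proves Theorem 1. ∎

### C.1 Proof of Lemma 3

Write $u=u_k$ and $G=\max_s(\mathcal B_ku-u)(s)$. At a state maximizing $u$ we have $\mathcal B_ku-u\le1$, so (4) gives $G\le2$. Since the episode is good,
$$
\mu(s,a)+P_{(s,a)}u-u(s)\le G\qquad\text{for all }(s,a).
$$
Hold $u$ fixed and run any policy in the true MDP from $s$. The increments are bounded, so for any stopping time $\tau$ of finite mean, optional stopping gives
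$$
\mathbb E\Big[\sum_{j\le\tau}\mu(x_j)+u(s_{\tau+1})\Big]-u(s)\le G\,\mathbb E\tau.
$$
Taking an optimal policy and a deterministic $\tau\to\infty$ yields $g^\star\le G$, and (4) then gives the first claim. Taking a fastest policy to $s'$ and its hitting time yields the second, because $\mu\ge0$ and $G\le2$. ∎

### C.2 Proof of Lemma 4

The case $N=1$ is immediate from $L\ge4$. Otherwise $2\le N\le T$, so $b\le L/N$ in (1) and (2).

For a reward set, $\hat\sigma^2\le1/2$ gives $|p-q|\le\min\{1,\,2\sqrt b+14b/3\}\le4\sqrt b$. For the last inequality, use the first entry of the minimum if $b\ge1/16$, and the second otherwise.

For a transition set, the triangle inequality gives
$$
|p-q|\le\sqrt{2b}\,(\sqrt p+\sqrt q)+2b/3.
$$
If $\sqrt p+\sqrt q\le2\sqrt b$, the claim is clear. Otherwise, dividing by $\sqrt p+\sqrt q$ gives $|\sqrt p-\sqrt q|\le(\sqrt2+1/3)\sqrt b\le2\sqrt b$. ∎

## D DETAILS FOR THE RELAXED PLANNER (REMARK 1)

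Let $P_i^-(y)$ and $P_i^+(y)$ be the least and greatest elements of the transition confidence sets at $x$. Suppose that (3) maximizes over all distributions $Q$ with $\bigotimes_iP_i^-\le Q\le\bigotimes_iP_i^+$. We show that Theorem 1 holds with its second term multiplied by $9m$.

In a good episode this set contains $P=P_x$, so Lemma 3 is unchanged and only Lemma 1 needs replacing. Take $\rho_i$ as in Appendix C and let $B=\sum_iS_i\rho_i^2$. A maximal coupling $(Y,Y')$ of $P$ and $Q$ gives
$$
Qu-Pu\le\mathrm{sp}_{\mathcal K}(u)\,\mathbb P(Y\ne Y')+\mathrm{sp}(u)\,Q(\mathcal K^c).
$$

Both laws dominate $\bigotimes_iP_i^-$, so $\mathbb P(Y\ne Y')\le\sum_i(1-\|P_i^-\|_1)$. If $K_i\ge2$, the $i$-th term is at most $3\rho_i\sqrt{K_i-1}$, as in Appendix A. If $K_i=1$, it is at most $\rho_i^2$, by Lemma 4 and the symmetry $(\hat p,q)\mapsto(1-\hat p,1-q)$ of (2). The terms with $K_i=1$ thus contribute at most $B\,\mathrm{sp}(u)$.

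Minkowski's inequality gives $\|P_j^+\|_1\le(1+\rho_j\sqrt{S_j})^2$. Therefore
$$
Q(\mathcal K^c)\le\sum_iS_i\rho_i^2\prod_{j\ne i}\|P_j^+\|_1\le Be^{2\sqrt{mB}}.
$$
If $mB\le1$, this is at most $8B$; otherwise $Q(\mathcal K^c)\le1<mB$. Hence the conclusion of Lemma 1 holds with its last term multiplied by $9m$, and the rest of Appendix C applies as written. ∎
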